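\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sem}{\setminus}
\newcommand{\subs}{\subseteq}
\newcommand{\eps}{\epsilon}
\newcommand{\al}{\alpha}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\E}{\mathbb{E}}

\title{The price of combining network design problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge set {\bf covers} a set family if it has an edge leaving every set in the family.
Asking one network to solve two design problems amounts to covering the union of two families,
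and approximation ratios $\al$ and $\beta$ for the two problems give ratio $\al+\beta$.
Nutov showed that for several types of families the union is semi-uncrossable and so admits ratio $2$.
For his remaining combinations, the approximability was left open.

We settle which of these combinations admit ratio $2$, and give matching upper and lower bounds for two of them.
Combining a proper family that admits ratio $\al$ with an arbitrary semi-uncrossable family admits ratio $\al+1$;
conversely, an NP-hardness gap $\al$ for the proper family becomes a gap $\al+1-\eps$.
For two general uncrossable families the gaps add up, so the bound $\al+\beta$ cannot be improved.
Among the types that Nutov considered, ratio $2$ is achievable exactly when one family is monotone
or both have the disjointness property, unless P${}={}$NP.
We also show that any ratio below $2$ for a proper family stays below $2$ when a monotone family is added.
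For example, the combination of {\sc Shortest Path} or {\sc $T$-Join} with {\sc Steiner Network Augmentation}
has approximation threshold exactly $2$, although its cut LP has integrality gap at least $3$.
\end{abstract}

\section{Introduction} \label{s:intro}

Consider an undirected graph $G=(V,E)$.
We write $d_J(S)$ for the number of edges of $J$ that have exactly one end in $S$.
We say that $J$ {\bf covers} $S$ if $d_J(S)>0$, and that $J$ is a {\bf cover} of a set family if it covers all its members.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\underline{\sc Set Family Edge Cover} \\
{\em Input:} A graph $G=(V,E)$, costs $c:E \to \mathbb{Q}_{\geq 0}$, and a family $\cF \subs 2^V \sem \{\emptyset,V\}$. \\
{\em Output:} A cheapest cover $J \subs E$ of $\cF$.
\end{minipage}}
\end{center}

The optimal cost is denoted by $\opt$.
The members of $\cF$ that an edge set $I$ leaves uncovered form the {\bf residual family} $\cF^I$,
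and the inclusion minimal members of a family are its {\bf cores}.
Families are given implicitly. As in \cite{WGMV,N}, we assume that the cores of $\cF^I$
can be found in polynomial time for every $I$. We also assume that membership in $\cF$ can be tested in polynomial time.
A family $\cF$ is:
\begin{itemize}
\item {\bf symmetric} if it is closed under complements;
\item {\bf monotone} if it is closed under taking non-empty subsets;
\item {\bf disjointness compliable} if every partition of a member into two parts has a part in $\cF$;
\item {\bf proper} if it is symmetric and disjointness compliable;
\item {\bf uncrossable} if for all $A,B \in \cF$ it contains both $A \cap B$ and $A \cup B$, or both $A \sem B$ and $B \sem A$;
\item {\bf semi-uncrossable} if for all $A,B \in \cF$ it contains both $A \sem B$ and $B \sem A$,
or it contains $A \cap B$ together with at least one of $A \cup B$, $A \sem B$, $B \sem A$.
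\end{itemize}
Proper families and monotone families are uncrossable.

The primal-dual algorithm of Agrawal, Klein, and Ravi \cite{AKR} has ratio $2$ for {\sc Steiner Forest}.
The same ratio was proved for proper families by Goemans and Williamson \cite{GW},
for uncrossable families by Williamson, Goemans, Mihail, and Vazirani \cite{WGMV},
and for semi-uncrossable families by Nutov \cite{N}.
The main application in \cite{N} is to {\bf combinations} of problems.
Here two families $\cA,\cB$ are given with the same graph and costs, and we must cover $\cA \cup \cB$.
Solving the two problems separately only guarantees the sum of their ratios, as an optimal solution may use each edge for both purposes.
Nutov proved that the union of two semi-uncrossable families is semi-uncrossable if one of them is monotone,
or if one is proper and the other is disjointness compliable.
He also gave examples showing that this fails for all other pairs of types.

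These examples mark the limit of one proof, and they leave open what a combination really costs.
Can the other pairs be approximated within $2$ by different means?
If not, is there anything better than solving the problems separately?
We will see that the answers differ from pair to pair.

Since the best possible ratio is unknown even for {\sc Steiner Tree},
we express the bounds for a combination in terms of the bounds for its parts.
By a {\bf problem} we mean a class of set families with a fixed encoding; the graph and the costs are arbitrary.

\begin{definition} \label{d:hard}
A problem is {\bf $\al$-hard}, where $\al \geq 1$, if a 3SAT formula $\varphi$ can be mapped in polynomial time
to an instance and a number $M>0$ such that
$\opt \leq M$ if $\varphi$ is satisfiable (the YES case) and $\opt \geq \al M$ otherwise (the NO case).
An infeasible instance has $\opt=\infty$.
\end{definition}

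An $\al$-hard problem has no ratio below $\al$ unless P${}={}$NP.
Every problem that has an instance with $0<\opt<\infty$ is $1$-hard.
Our reductions use two operations on a family $\cF$ on $V$.
\begin{itemize}
\item {\bf Padding} adds irrelevant nodes: for $V' \supseteq V$ it gives the family $\{S \subs V': S \cap V \in \cF\}$.
\item {\bf Splitting} replaces each node by a class of equivalent nodes:
for a surjection $\psi:V' \to V$ it gives the family $\{\psi^{-1}(S):S \in \cF\}$.
\end{itemize}
Both operations preserve symmetry, uncrossability, and semi-uncrossability.
Padding also preserves properness, while splitting in general does not.

In {\sc Connectivity Completion} we are given a partition of $V$ into classes, and the family consists of
all unions of classes other than $\emptyset$ and $V$. This family is symmetric and uncrossable.
Covering it is the minimum spanning tree problem in the graph with the classes contracted.

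Our main result says that for a proper family, the price of a combination is an additive $1$.

\begin{theorem} \label{t:main} \
\begin{enumerate}[(i)]
\item
Let $\cA$ be proper and let $\cB$ be semi-uncrossable.
An $\al$-approximation algorithm for covering $\cA$ gives an $(\al+1)$-approximation algorithm for covering $\cA \cup \cB$.
\item
If a problem is $\al$-hard and closed under padding,
then its combination with {\sc Connectivity Completion} is $(\al+1-\eps)$-hard for every $\eps \in (0,1)$.
\end{enumerate}
\end{theorem}

For {\sc Shortest Path} and {\sc $T$-Join} both parts apply with $\al=1$, and the threshold is exactly $2$.
Part (i) cannot be proved by comparing with the {\bf cut LP} of the union,
\[
\min\Big\{\sum_{e \in E} c_ex_e \ : \ x \geq 0, \ \sum_{e \text{ covers } S} x_e \geq 1 \ \text{ for all } S \in \cA \cup \cB\Big\},
\]
which is the lower bound used in all the primal-dual results above.

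\medskip \noindent
{\bf Example 1.} {\em $\cA$ is the family of $st$-cuts, $\cB$ is uncrossable, and the integrality gap tends to $3$.} \\
Join $s$ to $t$ by $2p-1$ internally disjoint paths with unit costs, each with $p\ell$ inner nodes.
Label the inner nodes of the $j$th path periodically by $(j,1),\dots,(j,\ell)$.
Let $\cB$ require that, after the nodes of each label are identified, $(j,1),\dots,(j,\ell)$ are connected for every $j$.
This is a splitting of a {\sc Steiner Forest} family.
Every member of $\cA \cup \cB$ is covered by at least $2p-1$ edges, so the LP value is at most $p\ell+1$.
A cover contains one whole path and at least $\ell-1$ edges of each other path, so $\opt \geq p\ell+1+(2p-2)(\ell-1)$.

\medskip

If the problems are also closed under splitting, then their hardness gaps simply add up.

\begin{theorem} \label{t:sum}
Let $k \geq 2$ be a constant. For $i=1,\dots,k$ let $\Pi_i$ be an $\al_i$-hard problem that is closed under padding and splitting.
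Then the combination of $\Pi_1,\dots,\Pi_k$ is $(\al_1+\dots+\al_k-\eps)$-hard for every $\eps \in (0,1)$.
\end{theorem}

Thus if the NP-hardness threshold for covering one uncrossable family turns out to be $\rho$, then for $k$ families it is $k\rho$.
Disjointness compliable families behave much better.

\begin{theorem} \label{t:two} \
\begin{enumerate}[(i)]
\item
Let $\cF$ be the union of $k$ disjointness compliable semi-uncrossable families and any number of proper families.
Then the primal-dual algorithm has ratio $\max\{2,k\}$ for covering $\cF$.
\item
Let $\cA$ be proper and let $\cB$ be monotone.
If covering $\cA$ admits ratio $\al<2$ for all costs, then covering $\cA \cup \cB$ admits ratio
\[
2-\frac{2-\max\{\al,3/2\}}{3\al+5/2} \ < \ 2 \ .
\]
\end{enumerate}
\end{theorem}

Part (i) gives ratio $2$ for $k=2$. By \cite[Example~3]{N}, such a union may have members $A,B$ for which it contains only one of
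$A \cap B,A \cup B,A \sem B,B \sem A$. It then lies outside even the pliable families of Bansal, Cheriyan, Grout, and Ibrahimpur \cite{BCGI}.
Altogether we obtain the following dichotomy, shown in Table~\ref{tbl:types}.

\begin{corollary} \label{c:dich}
Consider the four types of semi-uncrossable families: monotone, proper, disjointness compliable, and symmetric.
The combination of two types admits ratio $2$ if one of them is monotone or if both are disjointness compliable.
In all other cases it admits no ratio $2.01$, unless {\rm P${}={}$NP}.
\end{corollary}

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|c|} \hline
                        & monotone & proper & disjointness compliable & symmetric \\ \hline
monotone                & $2$      & $2$    & $2$                     & $2$ \\ \hline
proper                  &          & $2$    & $2$                     & {\bf hard}, $\boldsymbol{\al+1}$ \\ \hline
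disjointness compliable &          &        & $\mathbf{2}$            & {\bf hard} \\ \hline
symmetric               &          &        &                         & {\bf hard}, $\boldsymbol{\al+\beta}$ \\ \hline
\end{tabular}
\caption{Covering the union of two semi-uncrossable families. Bold entries are new, and the others are from \cite{N}.
``Hard'' means that ratio $2.01$ implies P${}={}$NP.
The two formulas transfer both approximation ratios and (up to $\eps$) hardness gaps $\al,\beta$ from the parts to the combination.}
\label{tbl:types}
\end{table}

Among recent work, the closest is that of Nutov and Vaknin \cite{NV} and of Zhao and Xiao \cite{ZX}.
They reduce covering an arbitrary disjointness compliable family to a one-terminal problem,
losing a logarithmic and a constant factor, respectively.
This applies to the unions in Theorem~\ref{t:two}, but the unions in Theorems \ref{t:main} and~\ref{t:sum} need not be disjointness compliable.
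Ratios below $2$ are known for monotone families \cite{CDW}, for {\sc Steiner Tree} (see \cite{BGRS}),
and more recently for {\sc Steiner Forest} \cite{AGH,GT}.
Theorem~\ref{t:two}(ii) uses such algorithms as black boxes.

Our proofs use several known ideas.
Lemma~\ref{l:bridge} is a standard property of minimal solutions. It appears for {\sc Steiner Forest} in \cite{GT},
as does the idea of balancing algorithms by the amount by which an optimum exceeds the dual value.
The leaf count in Theorem~\ref{t:two}(i) extends the one in \cite{GW}.
The lower bounds use the hypercube gadget and the multi-prover encoding familiar from {\sc Set Cover} hardness \cite{LY,F},
and a recursion in the spirit of Halperin and Krauthgamer \cite{HK}.
Their main tool, Lemma~\ref{l:colors}, says that it is hard to find a path that sees many colors.
Hardness of this kind is known for acyclic digraphs \cite{CNV};
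we prove the version that we need, for undirected networks and with perfect completeness.

Section~\ref{s:appl} derives Corollary~\ref{c:dich} and the bounds for specific problems.
Theorems \ref{t:main}, \ref{t:sum}, and~\ref{t:two} are proved in Sections \ref{s:main}, \ref{s:sum}, and~\ref{s:two}.

\section{Applications} \label{s:appl}

We apply the theorems to the problems whose combinations are tabulated in \cite{N}.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\underline{Proper problems} \\
{\sc Steiner Forest} ({\sc SF}): cover the sets that split one of several given groups of nodes.
With one group this is {\sc Steiner Tree}, and with one group of size two it is {\sc Shortest Path} ({\sc SP}). \\
{\sc $T$-Join}: given $T \subs V$ of even size, cover the sets $S$ with $|S \cap T|$ odd. \\
{\sc Generalized Point-to-Point Connection} ({\sc G-P2P}): given node charges that sum to zero, cover the sets of non-zero charge.
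\end{minipage}}
\end{center}

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\underline{\sc $(T,k)$-Constrained Forest} ({\sc $(T,k)$-CF}) \\
Cover the sets $S$ with $0<|S \cap T|<k$. The family is uncrossable and disjointness compliable.
The case $T=V$ is called {\sc $k$-CF}, and its family is monotone.
\end{minipage}}
\end{center}

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\underline{\sc Steiner Network Augmentation} ({\sc SNA}) \\
Given a multigraph $G_0=(V,E_0)$ and demand pairs, raise the edge-connectivity of every pair by one.
The family consists of the sides of all minimum $uv$-cuts of $G_0$, over the demand pairs $uv$. It is symmetric and uncrossable.
\end{minipage}}
\end{center}

The proper problems and {\sc SNA} are closed under padding.
{\sc SNA} is also closed under splitting: keep $G_0$ and the demands on one representative of each class,
and join the other nodes of the class to it by $|E_0|+1$ parallel edges.
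{\sc Connectivity Completion} is the case of {\sc SNA} in which the demands are all pairs in distinct components of $G_0$.
The {\sc Steiner Tree} family is a special case of {\sc SF}, of {\sc $(T,k)$-CF} (take $k=|T|$), of {\sc SNA} (take $E_0=\emptyset$),
and of {\sc G-P2P} (give one terminal charge $|T|-1$ and the others charge $-1$).
Chleb\'{\i}k and Chleb\'{\i}kov\'a \cite{CC} proved that {\sc Steiner Tree} is $\al$-hard for every $\al<96/95$.

\begin{proof}[Proof of Corollary~\ref{c:dich}]
The positive cases follow from \cite{N} and Theorem~\ref{t:two}(i).
In every other case, one type is ``symmetric'' and the other contains the {\sc Steiner Tree} families.
By Theorem~\ref{t:main}(ii) the combination is $\al$-hard for every $\al<191/95$, and $191/95>2.01$.
\end{proof}

Table~\ref{tbl:prob} lists the resulting bounds.
We use $\al=1$ for {\sc SP} and {\sc $T$-Join} \cite{EJ}, $\al=1.39$ for {\sc Steiner Tree} \cite{BGRS},
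$\al=1.994$ for {\sc SF} \cite{GT}, and $\al=2$ for {\sc G-P2P} \cite{GW}.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|c|} \hline
combination & previous ratio & new ratio & NP-hard below & theorem \\ \hline
{\sc SP} or {\sc $T$-Join}, with {\sc SNA}     & $3$     & $2$      & $2$      & \ref{t:main} \\ \hline
{\sc Steiner Tree} with {\sc SNA}              & $3.39$  & $2.39$   & $191/95$ & \ref{t:main} \\ \hline
{\sc SF} with {\sc SNA}                        & $3.994$ & $2.994$  & $191/95$ & \ref{t:main} \\ \hline
{\sc G-P2P} with {\sc SNA}                     & $4$     & $3$      & $191/95$ & \ref{t:main} \\ \hline
{\sc $(T,k)$-CF} with {\sc SNA}                & $4$     &          & $191/95$ & \ref{t:main}(ii) \\ \hline
{\sc SNA} with {\sc SNA}                       & $4$     &          & $192/95$ & \ref{t:sum} \\ \hline
{\sc $(T,k)$-CF} with {\sc $(T',k')$-CF}       & $4$     & $2$      &          & \ref{t:two}(i) \\ \hline
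{\sc SP} or {\sc $T$-Join}, with {\sc $k$-CF}  & $2$     & $21/11$  &          & \ref{t:two}(ii) \\ \hline
{\sc SF} with {\sc $k$-CF}                     & $2$     & $1.9993$ &          & \ref{t:two}(ii) \\ \hline
\end{tabular}
\caption{New bounds for specific combinations.
The previous ratio is that of \cite{N} where it applies, and the sum of the two separate ratios otherwise.}
\label{tbl:prob}
\end{table}

Theorem~\ref{t:sum} gives one more exact threshold.
Suppose that we need a path between a given pair of nodes in each of $k$ given contractions of $G$.
Taking $k$ shortest paths gives ratio $k$, and for constant $k$ no smaller ratio is possible unless P${}={}$NP.

\section{Proof of Theorem~\ref{t:main}} \label{s:main}

We begin with the algorithm. Call a set {\bf good} for a family if it is not a member.
For a disjointness compliable family $\cF$, a disjoint union of good sets is good.
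The sets not covered by $J$ are the unions of components of $(V,J)$.
Hence the cores of $\cF^J$ are the components that belong to $\cF$, and $J$ is a cover if and only if all its components are good.
If $\cF$ is proper, then complements of good sets are also good. So if $W \subs K$ are good, then so is $K \sem W$,
being the complement of the disjoint union of $W$ and $V \sem K$.

\begin{lemma} \label{l:bridge}
Let $P$ be an inclusion minimal cover of a proper family $\cA$. Then $d_P(S) \neq 1$ for every $S \notin \cA$.
\end{lemma}
\begin{proof}
Suppose that $S$ is good and $e$ is the only edge of $P$ that covers it. Let $K$ be the component of $P$ that contains $e$.
Deleting $e$ splits $K$ into $K \cap S$ and $K \sem S$.
The set $S \sem K$ is a union of components of $P$, so it is good.
Thus $K \cap S=S \sem (S \sem K)$ is good, and then $K \sem S=K \sem (K \cap S)$ is good.
So $P \sem \{e\}$ is a cover, a contradiction.
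\end{proof}

We use the result of \cite{WGMV,N} in the form in which it is proved there:
{\em a residual family of a semi-uncrossable family is semi-uncrossable, and for a semi-uncrossable family
the primal-dual algorithm returns a cover of cost at most twice the value of the cut LP.}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
Compute an $\al$-approximate cover $X$ of $\cA$. Then compute a cover $Y$ of $\cB^X$ by the primal-dual algorithm, and return $X \cup Y$.

Let $O$ be an optimal cover of $\cA \cup \cB$, and let $P \subs O$ be an inclusion minimal cover of $\cA$.
Define $x_e=1/2$ on $P$, $x_e=1$ on $O \sem P$, and $x_e=0$ elsewhere.
We claim that $x$ is feasible for the cut LP of $\cB^X$.
Let $S \in \cB^X$. As $X$ covers $\cA$ and does not cover $S$, we have $S \notin \cA$.
Since $O$ covers $S$, Lemma~\ref{l:bridge} gives $d_{O \sem P}(S) \geq 1$ or $d_P(S) \geq 2$, which proves the claim. Therefore
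\[
c(X)+c(Y) \leq \al \, c(P)+\big(c(P)+2c(O \sem P)\big) \leq (\al+1) \, \opt \ . \qedhere
\]
\end{proof}

We turn to the lower bound.
A {\bf network} of {\bf length} $L$ is a graph with two distinguished nodes, its {\bf poles},
in which every simple path between the poles has exactly $L$ edges. We call these paths {\bf routes}.
Networks can be composed in series, and networks of equal length can be composed in parallel.

\begin{lemma} \label{l:subst}
Let $G'$ be obtained from $G$ by replacing every edge $e=uv$ with a network $N_e$ that has poles $u,v$ and new inner nodes.
Let $\cF'$ be the padding of a family $\cF$ to the nodes of $G'$.
An edge set $H$ of $G'$ covers $\cF'$ if and only if $X(H)=\{e: H \text{ contains a route of } N_e\}$ covers $\cF$.
\end{lemma}
\begin{proof}
Two nodes of $V$ are connected by $H$ if and only if they are connected by $X(H)$.
So the intersections with $V$ of the unions of components of $H$ are exactly the unions of components of $X(H)$.
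\end{proof}

\begin{lemma} \label{l:unit}
Let $\Pi_1,\dots,\Pi_k$ be closed under padding, where $\Pi_i$ is $\al_i$-hard, and let $\eta>0$.
From $\varphi$ one can compute in polynomial time an instance of each $\Pi_i$ with unit costs, and one polynomially bounded integer $m$,
such that the $i$th optimum is at most $m$ in the YES case and at least $(1-\eta)\al_i m$ in the NO case.
\end{lemma}
\begin{proof}
Take the instances of Definition~\ref{d:hard}, and let $n$ bound their numbers of nodes. Put $K=\lceil 1/\eta \rceil$ and $m=(K+1)n$.
Scale the costs of the $i$th instance so that its threshold $M$ equals $Kn$,
and replace each cost $c_e$ by $\min\{\lfloor c_e \rfloor+1,\lceil \al_iKn \rceil\}$.
An inclusion minimal cover is a forest, so the new optimum is at most $Kn+n=m$ in the YES case.
In the NO case it is still at least $\al_iKn \geq (1-\eta)\al_i m$.
Now replace every edge by a path whose length is its cost, and apply Lemma~\ref{l:subst}.
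\end{proof}

An instance of {\sc Label Cover} consists of a bipartite graph with sides $U,W$, edge set $R$, and no isolated nodes,
of label sets $\Sigma_U,\Sigma_W$, and of a map $\pi_r:\Sigma_U \to \Sigma_W$ for every $r \in R$.
A labeling $\lambda$ assigns to each node a label from the set of its side.
It {\bf satisfies} $r=uw$ if $\pi_r(\lambda(u))=\lambda(w)$.

\begin{theorem}[\cite{ALMSS,R}] \label{t:lc}
For every $\gamma>0$, one can compute from $\varphi$ in polynomial time a {\sc Label Cover} instance with label sets of constant size such that
in the YES case some labeling satisfies all of $R$, and in the NO case every labeling satisfies at most $\gamma|R|$ edges.
\end{theorem}

The next lemma is the heart of the reduction.

\begin{lemma} \label{l:colors}
For every $\eta>0$, one can compute from $\varphi$ in polynomial time a network $N$ of some length $L$,
with edges colored by $L$ colors, such that:
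\begin{itemize}
\item in the YES case, some route has all $L$ colors;
\item in the NO case, every route has at most $\eta L$ distinct colors.
\end{itemize}
\end{lemma}
\begin{proof}
Put $J=\lceil 2/\eta \rceil$ and $h=\lceil 128J^{3/2}/\eta \rceil$, and apply Theorem~\ref{t:lc} with $\gamma=1/(2J)$.

We first build a network $N_1$ with color set $\Omega=R \times \{0,1\}^{\Sigma_W}$.
For $u \in U$, $a \in \Sigma_U$, $w \in W$, and $b \in \Sigma_W$ let
\[
\Omega(u,a)=\{(r,z): u \in r, \ z_{\pi_r(a)}=1\} \ , \qquad \Omega(w,b)=\{(r,z): w \in r, \ z_b=0\} \ .
\]
For each node $v \in U \cup W$ and each label $a$ of its side, take a path with one edge of every color in $\Omega(v,a)$.
Its length $\deg(v) 2^{|\Sigma_W|-1}$ does not depend on $a$.
Compose the paths of each $v$ in parallel, and compose the results in series.
This gives a network $N_1$ of length $|\Omega|$ whose routes correspond to labelings.
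The route of a labeling that satisfies all of $R$ has every color exactly once.

Consider any $j$ routes of $N_1$, not necessarily distinct, and let $\mu(\omega)$ be the total number of occurrences of color $\omega$ in them.
For a uniformly random $\omega \in \Omega$ we have $\E[\mu(\omega)]=j$. We claim that in the NO case
\begin{equation} \label{e:spread}
\Pr[\mu(\omega) \neq j] \geq 1/4 \qquad \text{if } 1 \leq j \leq J \ .
\end{equation}
Let $\lambda_1,\dots,\lambda_j$ be the labelings of the routes. Fix $r=uw$.
Let $p_b$ be the number of indices $i$ with $\pi_r(\lambda_i(u))=b$, and let $q_b$ be the number with $\lambda_i(w)=b$. Then
\[
\mu(r,z)=\sum_b p_bz_b+\sum_b q_b(1-z_b)=j+\sum_b (p_b-q_b)z_b \ .
\]
If $p_b \neq q_b$ for some $b$, then flipping $z_b$ changes $\mu(r,z)$, so $\mu(r,z) \neq j$ for at least half of the vectors $z$.
If $p=q$, then $r$ is satisfied by one of the $j$ labelings that agree with $\lambda_1$ on $U$ and with some $\lambda_i$ on $W$.
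This happens for at most $j\gamma|R| \leq |R|/2$ edges $r$, which proves \eqref{e:spread}.

Now let $N_0$ be a single edge. Obtain $N_{i+1}$ from $N_i$ by replacing every edge of color $\sigma \in \Omega^i$
with a copy of $N_1$ in which each color $\omega$ is renamed $(\sigma,\omega)$.
Let $N=N_h$. It has length $L=|\Omega|^h$ and color set $\Omega^h$, and its size is polynomial since $h$ is a constant.
In the YES case, using the route of a satisfying labeling in every copy gives a route with all the colors.

Consider the NO case and fix a route of $N$. It induces a route of every $N_i$.
Choose a color $(\omega_1,\dots,\omega_h)$ uniformly at random,
and let $Z_i$ be the number of edges of color $(\omega_1,\dots,\omega_i)$ on the induced route of $N_i$.
Then $Z_0=1$, and we need to show that $\Pr[Z_h>0] \leq \eta$.
Condition on $\omega_1,\dots,\omega_i$, and suppose that $Z_i=j$.
These $j$ edges are expanded into $j$ routes of $N_1$, and $Z_{i+1}=\mu(\omega_{i+1})$ for these routes.
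So $Z_{i+1}$ has conditional mean $j$, it is zero if $j=0$, and \eqref{e:spread} applies to it.
For $j \geq 1$ and $x \geq 0$ we have the identity
\[
\sqrt{x}=\sqrt{j}+\frac{x-j}{2\sqrt{j}}-\frac{(\sqrt{x}-\sqrt{j})^2}{2\sqrt{j}} \ .
\]
If $x \neq j$ is an integer, then $(\sqrt{x}-\sqrt{j})^2 \geq (\sqrt{j+1}-\sqrt{j})^2 \geq 1/(8j)$.
Hence the conditional mean of $\sqrt{Z_{i+1}}$ is always at most $\sqrt{j}$,
and it is at most $\sqrt{j}-1/(64J^{3/2})$ if $1 \leq j \leq J$. Summing over $i$ gives
\[
\sum_{i=0}^{h-1} \Pr[1 \leq Z_i \leq J] \leq 64J^{3/2}\big(\E\sqrt{Z_0}-\E\sqrt{Z_h}\big) \leq 64J^{3/2} \ .
\]
So for some $i<h$ we have $\Pr[1 \leq Z_i \leq J] \leq \eta/2$.
As $\E[Z_i]=1$, Markov's inequality gives $\Pr[Z_i>J] \leq \eta/2$.
Thus $\Pr[Z_h>0] \leq \Pr[Z_i>0] \leq \eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Fix a small $\eta>0$ and put $q=\lceil 1/\eta \rceil$.
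From the same formula $\varphi$, compute the unit cost instance $(G,\cA)$ and the integer $m$ of Lemma~\ref{l:unit},
and the network $N$ of Lemma~\ref{l:colors}. We may assume that $G$ has an edge.
Let $N^{(1)},\dots,N^{(m)}$ be copies of $N$ with pairwise disjoint color sets. Construct $G'$ as follows.
\begin{enumerate}
\item Replace every edge of $G$ by a copy of the parallel composition of $N^{(1)},\dots,N^{(m)}$.
The same $mL$ colors are used for all edges of $G$.
\item Subdivide every edge by $q$ nodes. If the edge has color $\sigma$, put these nodes in the classes $(\sigma,1),\dots,(\sigma,q)$, one in each.
Put all other nodes in one class $0$.
\end{enumerate}
Every color occurs in $N$, since every $(r,z) \in \Omega$ lies in some $\Omega(v,a)$. So there are $mLq$ classes besides class $0$.
All edges of $G'$ have cost $1$. Let $\cA'$ be the padding of $\cA$, and let $\cB$ be the {\sc Connectivity Completion} family of the classes.

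In the YES case, let $e_1,\dots,e_m$ be edges of $G$, possibly with repetitions, that cover $\cA$.
For each $i$, take a route with all the colors in the copy of $N^{(i)}$ that belongs to $e_i$.
The union of these routes has $mL(q+1)$ edges, and it covers $\cA'$ by Lemma~\ref{l:subst}.
It connects every class to class $0$, so it also covers $\cB$.

In the NO case, let $H$ cover $\cA' \cup \cB$. By Lemma~\ref{l:subst}, $x=|X(H)| \geq (1-\eta)\al m$.
Choose one route in $H$ for each edge of $X(H)$, and let $P$ be their union. Then $|P|=xL(q+1)$.
Each route lies in a single copy of $N$, so $P$ touches at most $x\eta Lq$ classes besides class $0$.
After the classes are contracted, $H$ is connected, while every untouched class is isolated in $P$.
Hence $|H \sem P| \geq mLq-x\eta Lq$, and
\[
|H| \geq \big((1-\eta)x+m\big)Lq \geq \big((1-\eta)^2\al+1\big)mLq \ .
\]
The ratio between this bound and $mL(q+1)$ tends to $\al+1$ as $\eta \to 0$.
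\end{proof}

\section{Proof of Theorem~\ref{t:sum}} \label{s:sum}

Splitting lets each problem see the same edges as a different graph.
We therefore build $k$ networks on a common edge set, where the ends of an edge depend on the network.

\begin{lemma} \label{l:overlap}
For all constants $k \geq 2$ and $\eta>0$, one can compute from $\varphi$ in polynomial time networks $N^1,\dots,N^k$
of a common length $L$ and with a common edge set $D$, such that:
\begin{itemize}
\item in the YES case, some subset of $D$ is a route in all $k$ networks;
\item in the NO case, a route of $N^i$ and a route of $N^j$ share at most $\eta L$ edges whenever $i \neq j$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Theorem~\ref{t:lc} with $\gamma=\eta$. Let $I$ be the set of pairs $(i,j)$ with $1 \leq i<j \leq k$.
Put $D=R^I \times \Sigma_U^I$ and $L=|R^I|$.
Consider $(r,a) \in D$ and $p=(i,j) \in I$, and write $r_p=uw$.
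At coordinate $p$, network $i$ has {\em question} $u$ and {\em answer} $a_p$, while network $j$ has question $w$ and answer $\pi_{r_p}(a_p)$.
Let $Q_i(r)$ and $A_i(r,a)$ be the lists of the questions and of the answers of network $i$, over the pairs that contain $i$.

For a question list $Q$ in the image of $Q_i$ and an answer list $A$,
let $N^i(Q,A)$ be the series composition, over all $r$ with $Q_i(r)=Q$,
of the bundles of parallel edges $\{(r,a):A_i(r,a)=A\}$. A bundle may be empty.
For each $Q$ compose the networks $N^i(Q,A)$ in parallel, and let $N^i$ be the series composition of the results.
Every element of $D$ appears in $N^i$ exactly once.
A subset of $D$ is a route of $N^i$ if and only if it has exactly one edge $(r,a)$ for every $r$,
and on these edges $A_i(r,a)$ is a function of $Q_i(r)$.

In the YES case let $\lambda$ satisfy all of $R$. For every $r$, take the edge $(r,a)$ in which $a_p$ is the label of the end of $r_p$ in $U$.
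Every answer is then the label of its question, so this is a route in all the networks.

In the NO case take routes of $N^i$ and $N^j$, where $p=(i,j) \in I$, and fix all coordinates of $r$ except $r_p=uw$.
At coordinate $p$, the answer of the first route is now a function of $u$, and the answer of the second is a function of $w$.
These two functions form a labeling. If both routes use the same edge for $r$, then this labeling satisfies $r_p$.
This happens for at most an $\eta$ fraction of the values of $r_p$. Averaging over the other coordinates completes the proof.
\end{proof}

Fix a small $\eta>0$. Let $(G_i,\cF_i)$ and $m$ be the instances and the integer of Lemma~\ref{l:unit},
where $G_i$ has edge set $E_i$; we may assume that $E_i \neq \emptyset$.
Let $\mathbf{E}=E_1 \times \dots \times E_k$.
Obtain $G'_i$ from $G_i$ by replacing each edge $e$ with the parallel composition of copies of $N^i$,
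one for every tuple $\mathbf{e} \in \mathbf{E}$ whose $i$th entry is $e$.
Name the edges of the copy of $\mathbf{e}$ by $\{\mathbf{e}\} \times D$.
Then all the graphs $G'_i$ have the edge set $\mathbf{E} \times D$. Let $\cF'_i$ be the padding of $\cF_i$ to $G'_i$.

We place these instances on a single graph $G^*$ with unit costs.
Its edges are the elements of $\mathbf{E} \times D$, each with two new ends of its own.
It also has an isolated copy of every node of every $G'_i$.
Let $\psi_i$ map the two ends of each edge to its two ends in $G'_i$, map the copies of the nodes of $G'_i$ to these nodes,
and map the remaining nodes arbitrarily. Let $\cF^*_i$ be the splitting of $\cF'_i$ by the surjection $\psi_i$.
Then $\cF^*_i$ belongs to $\Pi_i$, and an edge set covers $\cF^*_i$ in $G^*$ if and only if it covers $\cF'_i$ in $G'_i$.

In the YES case, choose $m$ tuples, possibly with repetitions, whose $i$th entries cover $\cF_i$ for every $i$.
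Take the common route of Lemma~\ref{l:overlap} for each of them.
By Lemma~\ref{l:subst} this covers all $k$ families with at most $mL$ edges.

In the NO case, let $H$ cover all $k$ families.
By Lemma~\ref{l:subst}, for each $i$ the set $H$ contains routes in the copies of $N^i$ of at least $(1-\eta)\al_im$ distinct tuples.
Choose one route for each of these tuples, and let $P_i$ be their union, so that $|P_i| \geq (1-\eta)\al_imL$.
Distinct tuples have disjoint edge sets, so Lemma~\ref{l:overlap} gives $|P_i \cap P_j| \leq \eta|P_i|$ for $i \neq j$. Therefore
\[
|H| \geq \sum_i|P_i|-\sum_{i<j}|P_i \cap P_j| \geq (1-k\eta)(1-\eta)(\al_1+\dots+\al_k)\,mL \ .
\]
Taking $\eta$ small enough proves Theorem~\ref{t:sum}.

\section{Proof of Theorem~\ref{t:two}} \label{s:two}

In both parts, the family $\cF$ to be covered is a union of disjointness compliable families, and so it is disjointness compliable.
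We recall the primal-dual algorithm for this case.
It starts at time $0$ with $I=\emptyset$ and $y=0$.
It raises $y_C$ at unit rate for all cores $C$ of $\cF^I$, which are the components of $(V,I)$ that belong to $\cF$.
The {\bf load} of an edge is the sum of $y_S$ over the sets $S$ that it covers.
When the load of an edge that covers a core reaches its cost, the edge is added to $I$.
Once no core remains, the edges are examined in the reverse order of their addition, and each is deleted if the remaining edges still cover $\cF$.
Let $J$ be the output and let $Y=\sum_S y_S$.
Loads never exceed costs, so every cover $O$ satisfies
\begin{equation} \label{e:dual}
c(O) \geq \sum_S y_S \, d_O(S)=Y+\sum_S y_S\big(d_O(S)-1\big) \geq Y \ .
\end{equation}
Part (i) therefore follows from the next lemma.

\begin{lemma} \label{l:leaves}
For a family $\cF$ as in Theorem~\ref{t:two}(i), $c(J) \leq \max\{2,k\} \cdot Y$.
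\end{lemma}
\begin{proof}
We have $c(J)=\sum_S y_S\,d_J(S)$. So it suffices to show that at any moment,
the current edge set $I$ and the family $\cC$ of cores of $\cF^I$ satisfy $\sum_{C \in \cC} d_J(C) \leq \max\{2,k\}|\cC|$.
All of $I$ was present when the edges of $J'=J \sem I$ were examined, so $J'$ is an inclusion minimal cover of $\cF^I$.
Contract the components of $I$. Then $J'$ is a forest, and each of its nodes is a core or a good set.

Consider a tree of this forest that has an edge, and let $K \subs V$ be the union of its nodes; $K$ is good.
Suppose that the tree has $a$ cores and $\ell$ good leaves.
We have $a \geq 1$, as otherwise all its edges could be deleted.
The other good nodes have degree at least $2$, so the degrees of the cores sum to at most $2a-2+\ell$.
As $2a-2+k \leq \max\{2,k\}a$, it remains to prove that $\ell \leq k$.

Let $W$ be a good leaf. Its edge cannot be deleted, so $K \sem W$ belongs to one of the families $\cG$ that make up $\cF$.
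Neither $K$ nor $W$ is in $\cG$, so $\cG$ is not proper. Thus $\cG$ is one of the $k$ other families.
Suppose that two distinct good leaves $W,W'$ have $K \sem W, K \sem W' \in \cG$.
The union of these two sets is $K$, and their differences are $W'$ and $W$.
None of the three is in $\cG$, which contradicts the semi-uncrossability of $\cG$. Hence $\ell \leq k$.
\end{proof}

We now prove part (ii), where $\cA$ is proper and $\cB$ is monotone.
We use the theorem of Cou\"etoux, Davis, and Williamson \cite{CDW} that covering a monotone family admits ratio $3/2$.

For $\tau>0$ let $E_\tau=\{e \in E:c_e<\tau\}$, and let $\cS_\tau$ be the family of components of $(V,E_\tau)$ that belong to $\cB$.
An edge is {\bf weak at $\tau$} if it joins two distinct members of $\cS_\tau$ whose union is in $\cB$.
Let $b_e$ be the measure of the set of values $\tau$ at which $e$ is weak.
We have $b_e \leq c_e$, and $b$ can be computed in polynomial time since $\cS_\tau$ changes only at edge costs.
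The algorithm returns the cheaper of the following two solutions.
\begin{enumerate}
\item $J_1$ is the output of the primal-dual algorithm for $\cA \cup \cB$.
\item $J_2=X \cup X'$, where $X$ is an $\al$-approximate cover of $\cA$ for the costs $c+\frac{3}{2}b$,
and $X'$ is a $3/2$-approximate cover of $\cB$ for the costs that are $0$ on $X$ and $c$ elsewhere.
\end{enumerate}
Let $O$ be an optimal cover of $\cA \cup \cB$. Both solutions will be bounded in terms of
\[
\Delta=\int_0^\infty \Delta_\tau \, d\tau \ , \qquad \text{where } \ \Delta_\tau=\sum_{S \in \cS_\tau}\big(d_O(S)-1\big) \ .
\]
Every term of the sum is non-negative, and $\cS_\tau=\emptyset$ when $\tau$ exceeds all the costs.

\begin{lemma} \label{l:J1}
$c(J_1) \leq 2\,\opt-\Delta$.
\end{lemma}
\begin{proof}
Suppose that $\tau$ is not an edge cost, and let $S \in \cS_\tau$. We claim that $S$ is a core at time $\tau/2$.
At time $t$ every load is at most $2t$, and every edge that covers $S$ costs more than $\tau$. So no such edge is added by time $\tau/2$.
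Until then, every component that meets $S$ is a subset of $S$, and is a core since $\cB$ is monotone.
Thus an edge inside $S$ has load $2t$ for as long as its ends are in distinct components.
As $S$ is connected by edges of cost less than $\tau$, the claim follows.

By \eqref{e:dual} we get $\opt \geq Y+\int_0^\infty \Delta_{2t}\,dt=Y+\Delta/2$.
Lemma~\ref{l:leaves} with $k=1$ gives $c(J_1) \leq 2Y$.
\end{proof}

For $F \subs E$ let $s_\tau(F)$ be the number of components of $(V,F \cup E_\tau)$ that belong to $\cB$.

\begin{lemma} \label{l:greedy}
Any $F \subs E$ can be extended to a cover of $\cB$ by edges of total cost at most $\int_0^\infty s_\tau(F)\,d\tau$.
\end{lemma}
\begin{proof}
Start with $F$ and scan the edges by non-decreasing cost.
Add an edge if it joins two distinct components, at least one of which is in $\cB$.
Supersets of good sets are good, so each addition decreases the number of components in $\cB$.
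For the same reason, once $E_\tau$ has been scanned, no edge of $E_\tau$ leaves a component in $\cB$.
At that point at most $s_\tau(F)$ such components remain, and hence at most $s_\tau(F)$ added edges have cost $\tau$ or more.
Integrating over $\tau$ bounds the cost. The result is a cover because $E$ is a cover.
\end{proof}

\begin{lemma} \label{l:J2}
$c(J_2) \leq \max\{\al,3/2\}\,\opt+(3\al+3/2)\Delta$.
\end{lemma}
\begin{proof}
Let $P \subs O$ be an inclusion minimal cover of $\cA$, and let $F=X \cup (O \sem P)$.
We first show that $s_\tau(F)$ is at most $\Delta_\tau$ plus the number of edges of $X$ that are weak at $\tau$.
Let $C \in \cB$ be a component of $F \cup E_\tau$. By monotonicity, $C$ is a union of members of $\cS_\tau$.
If an edge of $X$ covers one of these members, then this edge lies inside $C$ and is weak at $\tau$.
Otherwise none of these members is in $\cA$.
Some edge of $O$ covers $C$. This edge is in $P$, and it covers some $S \in \cS_\tau$ with $S \subs C$.
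By Lemma~\ref{l:bridge} we have $d_O(S) \geq 2$, so $S$ contributes at least $1$ to $\Delta_\tau$.
Distinct components $C$ are charged to distinct edges or sets, so the bound on $s_\tau(F)$ follows.

By Lemma~\ref{l:greedy}, $X$ can be extended to a cover of $\cB$ at cost at most $c(O \sem P)+b(X)+\Delta$. Hence
\[
c(J_2) \leq c(X)+\tfrac{3}{2}\big(c(O \sem P)+b(X)+\Delta\big)
\leq \al\big(c(P)+\tfrac{3}{2}b(P)\big)+\tfrac{3}{2}c(O \sem P)+\tfrac{3}{2}\Delta \ .
\]
It remains to prove that $b(O) \leq 2\Delta$.
Let $e \in O$ be weak at $\tau$, and let it join $S$ and $S'$.
Another edge of $O$ covers $S \cup S' \in \cB$, so $d_O(S) \geq 2$ or $d_O(S') \geq 2$.
Thus the number of edges of $O$ that are weak at $\tau$ is at most the sum of $d_O(S)$ over the sets $S \in \cS_\tau$ with $d_O(S) \geq 2$.
This sum is at most $2\Delta_\tau$, and integrating over $\tau$ completes the proof.
\end{proof}

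Multiplying the bound of Lemma~\ref{l:J1} by $3\al+3/2$ and adding the bound of Lemma~\ref{l:J2} eliminates $\Delta$:
\[
(3\al+5/2)\min\{c(J_1),c(J_2)\} \leq \big(6\al+3+\max\{\al,3/2\}\big)\,\opt \ .
\]
This is the ratio in Theorem~\ref{t:two}(ii).

\section{Concluding remarks} \label{s:concl}

The combinations for which semi-uncrossability fails are of different kinds.
Two disjointness compliable semi-uncrossable families still admit ratio $2$.
A proper family pays an additive $1$ when combined with an arbitrary semi-uncrossable family.
Two arbitrary uncrossable families pay the full sum.

Several questions remain open.
For a disjointness compliable family combined with a symmetric one we have ruled out ratio $2$, but have not found the exact price.
We do not know whether three or more disjointness compliable semi-uncrossable families admit ratio $2$.
The proof of Theorem~\ref{t:two}(ii) relies on monotonicity, and it does not cover {\sc $(T,k)$-CF} with $T \neq V$.
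Finally, our lower bounds concern unions only, and they do not decide whether ratio $2$ is optimal for a single uncrossable family.

\end{document}
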